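# Improved Regret for Linear Stochastic Bandits at Every Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

We sharpen the regret guarantee of Abbasi-Yadkori, Pál and Szepesvári (2011) for linear stochastic bandits with adaptively chosen decision sets. Suppose that each set contains at most $K$ actions in $\mathbb R^d$, and let $k=\min\{K,d\}$. We give an algorithm that, with high probability and for all $\epsilon$ at once, loses more than $\epsilon$ in at most $\widetilde O(\min\{(kd^2n)^{1/3}\epsilon^{-4/3},\,d^2\epsilon^{-2}\})$ of $n$ rounds. The second term is the guarantee of their OFUL algorithm, and the first is the improvement. We prove a lower bound that matches up to logarithmic factors. This determines the minimax regret for every value of the gap between the best and second best action. Between the known square-root and logarithmic regimes there is a third, in which the regret grows as $n^{1/3}$. The algorithm does not need to know the gap.

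## 1 Introduction

In a linear stochastic bandit, a learner repeatedly picks a vector from a decision set and receives a noisy linear function of it. Building on Dani et al. (2008), Abbasi-Yadkori et al. (2011) showed that the OFUL algorithm has regret $\widetilde O(d\sqrt n)$. If every suboptimal action loses at least $\Delta$, its regret is also $\widetilde O(d^2/\Delta)$. Both bounds allow the decision sets to depend on past rewards. Both follow from one estimate: the squared instantaneous regrets sum to $\widetilde O(d^2)$.

Better bounds are known when each set has at most $K$ actions. For sets fixed in advance, the regret can be reduced to $\widetilde O(\sqrt{dn})$ (Auer, 2002, Chu et al., 2011, Li et al., 2019). For adaptive sets, Foster and Rakhlin (2020) obtain $\widetilde O(\sqrt{Kdn})$, and Jin (2026) obtains nearly minimax-optimal worst-case regret.

The dependence on the gap is less well understood. For adaptive sets, the gap-dependent bounds known to us remain of order $d^2/\Delta$, even with two actions (Foster et al., 2021, He et al., 2021, *Quasi-Optimism*, 2026). The lower bound in the last of these papers uses exponentially many actions.

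We determine this dependence. Let $k=\min\{K,d\}$. Up to logarithmic factors, the minimax regret over problems with gap at least $\Delta$ is

$$
\min\left\{n,\quad k^{1/4}\sqrt{dn},\quad \Big(\frac{kd^2n}{\Delta}\Big)^{1/3},\quad \frac{d^2}{\Delta}\right\}, \tag{1}
$$

and one algorithm attains it for all $\Delta$. The third term is the smallest when $\sqrt k\,d\le n\Delta^2\le d^4/k$. Inside this range it improves polynomially on both OFUL and the optimal worst-case bound. For example, take $K=2$ and $n=d^3/\Delta^2$. Both of those bounds are then of order $d^2/\Delta$, while (1) is $d^{5/3}/\Delta$.

Our contributions are the third term, its attainment without knowledge of $\Delta$, and the lower bound for all gaps. The worst-case problem is the subject of Jin (2026), the closest earlier work, and we claim no novelty for the second term of (1). We have not compared our proofs with those of that paper, so our auxiliary constructions may have counterparts there.

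### 1.1 Notation

We write $\|x\|$ for the Euclidean norm, $\|x\|_A^2=x^\top Ax$, and $A^+$ for the pseudo-inverse. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. The notation $\widetilde O$ hides powers of $\log(Kdn/\delta)$.

### 1.2 The Learning Model

The learner knows the horizon $n$ and an integer $K\ge2$. In round $t$ the environment presents a nonempty set $D_t=\{x_{t,1},x_{t,2},\dots\}\subset\mathbb R^d$ of at most $K$ actions. This set may depend on the unknown parameter $\theta_*$ and on everything that happened in earlier rounds. The learner picks $X_t\in D_t$, possibly at random, and observes $Y_t=\langle X_t,\theta_*\rangle+\eta_t$.

Let $F_{t-1}$ be generated by everything that precedes $\eta_t$, including $D_t$ and $X_t$. We assume that $\mathbf E[e^{\lambda\eta_t}\mid F_{t-1}]\le e^{\lambda^2/2}$ for all real $\lambda$, and that

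$$
\|\theta_*\|\le\sqrt d,\qquad \|x\|\le1,\qquad |\langle x,\theta_*\rangle|\le1\qquad(x\in D_t).
$$

Let $x_t^*$ be a best action in $D_t$, and define

$$
r_t=\langle x_t^*-X_t,\theta_*\rangle,\qquad R_n=\sum_{t=1}^n r_t,\qquad N(\epsilon)=\#\{t\le n: r_t>\epsilon\}.
$$

Bounding $N(\epsilon)$ for all $\epsilon$ is a finite-horizon form of the uniform-PAC criterion of Dann et al. (2017). The gap $\Delta_t$ is the smallest positive value of $\langle x_t^*-x,\theta_*\rangle$ over $x\in D_t$, or $\infty$ if there is none.

The design matrix, ridge estimate and width are

$$
\overline V_t=I+\sum_{s\le t}X_sX_s^\top,\qquad \widehat\theta_t=\overline V_t^{-1}\sum_{s\le t}Y_sX_s,\qquad w_t(x)=\|x\|_{\overline V_{t-1}^{-1}} .
$$

Fix $\delta\in(0,1)$ and put

$$
\Gamma=d\log(3dn),\qquad \beta=4\Gamma+2\log(1/\delta),\qquad \Lambda=\log(3Kn/\delta).
$$

Lemmas 10 and 11 of Abbasi-Yadkori et al. (2011) give, for every sequence of actions,

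$$
\sum_{t=1}^n w_t(X_t)^2\le2\log\det\overline V_n\le2\Gamma. \tag{2}
$$

## 2 Optimism with a Reduced Bonus

OFUL adds a bonus of order $\sqrt\beta\,w_t(x)$ to the estimated reward of $x$. We use a smaller bonus when the width is small. Optimism can then fail, and we use occasional random exploration to detect the failures. Set

$$
\gamma=\frac{(k\beta\Gamma\Lambda)^{1/4}}{\sqrt n},\qquad \kappa=\gamma\Big(\frac n\Gamma\Big)^{3/4},\qquad \bar\epsilon=\frac{8\beta^{3/2}}{\kappa^2},\qquad u(w)=\min\{\kappa w^{3/2},\,2\sqrt\beta\,w\}.
$$

The two branches of the bonus $u$ cross at height $\bar\epsilon$. Let $\epsilon_j=2^j\gamma$ and $p_j=(\gamma/\epsilon_j)^{4/3}$, so that $\sum_{j\ge1}p_j<1$. Let $J$ be the least integer $j\ge0$ with $\epsilon_j\ge\min\{2,\bar\epsilon\}$.

Given a forecast $\phi\in\mathbb R^d$ of $\theta_*$, define

$$
U(x)=\langle x,\phi\rangle+u(w_t(x)),\qquad g(x)=\max_{y\in D_t}U(y)-U(x),\qquad A_j=\{x\in D_t:g(x)\le\epsilon_j\}.
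$$

By the theorem of Kiefer and Wolfowitz (1960), there is a distribution on $A_j$ whose second-moment matrix $Q_j$ has range $\operatorname{span}A_j$ and satisfies $x^\top Q_j^+x\le\dim\operatorname{span}A_j$ for all $x\in A_j$. We call it the design of $A_j$. By Cauchy–Schwarz,

$$
|x^\top Q_j^+y|\le k\qquad(x,y\in A_j). \tag{3}
$$

**Sampling rule.** Draw a level $L\in\{0,\dots,J\}$, with $\Pr[L=j]=p_j$ for $1\le j\le J$. If $L=0$, play a maximizer of $U$. Otherwise play a draw from the design of $A_L$.

Designs are selected, and ties broken, by fixed measurable rules. Exploring with a probability that decreases in the estimated gap is an idea of Abe and Long (1999) and Foster and Rakhlin (2020), who use the exponent $1$ where we use $4/3$. The next two sections construct the forecast.

## 3 Self-Normalized Tail Inequality with Corrections

We need a version of the self-normalized inequality in which the martingale may be altered between rounds. It shows that the log-determinant bounds the final squared norm together with all the reductions made along the way. The proof, by the method of mixtures (de la Peña et al., 2004), is in Appendix A.

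**Theorem 1** (Self-Normalized Bound with Corrections). *Let $\{F_t\}$ be a filtration. Suppose that $X_t\in\mathbb R^d$ is $F_{t-1}$-measurable, and that $\eta_t$ is $F_t$-measurable and conditionally $R$-sub-Gaussian given $F_{t-1}$, with $R>0$. Let $V$ be positive definite and $\overline V_t=V+\sum_{s\le t}X_sX_s^\top$. Fix $S_0\in\mathbb R^d$ and let $S_t=S'_{t-1}+\eta_tX_t$, where $S'_{t-1}$ is any $F_{t-1}$-measurable vector. Then, with probability at least $1-\delta$, for all $t\ge0$,*

$$
\|S_t\|^2_{\overline V_t^{-1}}+\sum_{s=0}^{t-1}\Big(\|S_s\|^2_{\overline V_s^{-1}}-\|S'_s\|^2_{\overline V_s^{-1}}\Big)\le\|S_0\|^2_{V^{-1}}+R^2\log\frac{\det\overline V_t}{\delta^2\det V}.
$$

The case $S_0=0$, $S_s'=S_s$ is Theorem 1 of Abbasi-Yadkori et al. (2011). In our model, take $S_0=-\theta_*$ and $S'_s=S_s$. Since $d+\Gamma+2\log(3n/\delta)\le\beta$, with probability at least $1-\delta/(3n)$,

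$$
\|\widehat\theta_t-\theta_*\|^2_{\overline V_t}\le\beta\qquad\text{for all }0\le t\le n. \tag{4}
$$

## 4 Construction of Confidence Lists

The ellipsoid (4) gives a confidence band of half-width $\sqrt\beta\,w_t(x)$. Lattimore (2023) showed, in continuous time, that such bands cannot be improved in general. We therefore use a list of narrower bands, of which at least one is valid.

A *script* $\alpha$ is a finite sequence of triples $(s,i,\sigma)\in\{1,\dots,n\}\times\{1,\dots,K\}\times\{\pm1\}$. Together with a step size $b>0$, it defines the estimates

$$
\theta_t^{\alpha,b}=\overline V_{t-1}^{-1}\Bigg(\sum_{s<t}Y_sX_s+b\sum_{(s,i,\sigma)\in\alpha,\ s\le t}\sigma\,\frac{x_{s,i}}{w_s(x_{s,i})}\Bigg).
$$

Triples that refer to a missing or zero action are ignored. For each fixed script, the learner can compute $\theta_t^{\alpha,b}$ as soon as $D_t$ is revealed. Let $\mathcal L_b$ be the set of scripts of length at most $\beta/b^2$. Then

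$$
\log|\mathcal L_b|\le(\beta/b^2)\log(2Kn+1)\le\Lambda\beta/b^2. \tag{5}
$$

**Theorem 2** (Confidence List). *Fix $b>0$. With probability at least $1-\delta/(3n)$, some $\alpha\in\mathcal L_b$ satisfies*

$$
|\langle x,\theta_t^{\alpha,b}-\theta_*\rangle|\le b\,w_t(x)\qquad\text{for all }t\le n\text{ and }x\in D_t.
$$

For $b>\sqrt\beta$ the list contains only the ridge estimate. The proof, in Appendix B, uses the perceptron argument of Novikoff (1962). Indexing predictors by the rounds in which they are corrected is a device of Ben-David et al. (2009).

### 4.1 From Lists to a Single Forecast

We combine the lists by defensive forecasting (Vovk et al., 2005), in the randomized form of Foster and Hart (2021). A *test* $i$ specifies, in round $t$, a stake $s_t^i(\phi,L,X)\in[-\frac14,\frac14]$ for each possible forecast, level and action. It may use the past and $D_t$. There are finitely many tests, with initial capitals $W_0^i=\pi_i>0$ that sum to at most one. Writing $s_t^i$ for the realized stake, we update

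$$
W_t^i=W_{t-1}^i\exp\Big(s_t^i\,(Y_t-\langle X_t,\phi_t\rangle)-5(s_t^i)^2\Big). \tag{6}
$$

Forecasts are taken from the compact convex set

$$
C_t=\Big\{\theta:\ \|\theta-\widehat\theta_{t-1}\|^2_{\overline V_{t-1}}\le\beta,\ \ |\langle x,\theta\rangle|\le1\text{ for all }x\in D_t\Big\},
$$

which we replace by $\{0\}$ if it is empty. Let

$$
G_t(\phi)=\frac{\sum_iW^i_{t-1}\,\mathbf E\big[s_t^i(\phi,L,X)\,X\big]}{\sum_iW^i_{t-1}},
$$

where $(L,X)$ follows the sampling rule for $\phi$. We draw $\phi_t$ from a finitely supported distribution $\nu_t$ on $C_t$ such that

$$
\max_{\theta\in C_t}\ \mathbf E_{\phi\sim\nu_t}\langle G_t(\phi),\theta-\phi\rangle\le1/n. \tag{7}
$$

Write $m_t=\langle X_t,\theta_*-\phi_t\rangle$. Let $\mathbf E_t$ denote expectation given everything up to and including $\phi_t$. The next lemma is proved in Appendix C.

**Lemma 3** (The Forecast Passes All Tests). *A distribution satisfying (7) exists. Outside an event of probability at most $2\delta$, if $\theta_*\in C_t$ for all $t\le n$, then every test $i$ satisfies*

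$$
\sum_{t=1}^n\mathbf E_t\big[s_t^im_t-17(s_t^i)^2\big]\le1+2\log\frac1{\pi_i\delta}.
$$

We use two families of tests.

**Net tests.** Take an $n^{-1/2}$-net of the ball of radius $\sqrt d$ with at most $(1+2\sqrt{dn})^d\le e^\Gamma$ points. For a net point $\psi$, clip $\langle X,\psi-\phi\rangle$ to $[-2,2]$ and stake $1/34$ of the result. These tests share capital $1/2$ equally.

**Script tests.** For $1\le j\le J$, let $\omega_j=(\epsilon_j/\kappa)^{2/3}$ and $b_j=\epsilon_j/(8\omega_j)$. There is one test for each $\alpha\in\mathcal L_{b_j}$, and the tests of level $j$ share capital $1/(2J)$ equally. Such a test is *active* if some $a\in A_j$ satisfies

$$
w_t(a)\le\omega_j\qquad\text{and}\qquad\langle a,\theta_t^{\alpha,b_j}-\phi\rangle\ge3\epsilon_j/8. \tag{8}
$$

An active test takes the first such $a$ and stakes

$$
\mathbf 1\{L=j\}\ \frac{\epsilon_j}{136\,k}\ a^\top Q_j^+X. \tag{9}
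$$

An inactive test stakes zero. By (3) and $\epsilon_j<4$, these stakes lie in $[-\frac14,\frac14]$. Figure 1 summarizes the algorithm.

> **for** $t:=1,\dots,n$ **do**
>
> 1. Observe $D_t$ and find $\nu_t$ satisfying (7).
> 2. Draw $\phi_t\sim\nu_t$.
> 3. Draw $(L_t,X_t)$ by the sampling rule for $\phi_t$.
> 4. Play $X_t$, observe $Y_t$, and update the capitals by (6).
>
> **end for**

Figure 1: The TESTED OFUL algorithm

## 5 Regret Analysis of the TESTED OFUL Algorithm

The following theorem is our main result. Its proof is in Appendix D.

**Theorem 4** (Regret of TESTED OFUL). *Let*

$$
B(\epsilon)=\min\left\{\frac{(k\beta\Gamma\Lambda\,n)^{1/3}}{\epsilon^{4/3}},\ \frac{4\beta\Gamma}{\epsilon^2}\right\}.
$$

*With probability at least $1-4\delta$, simultaneously for all $\epsilon>0$,*

$$
N(\epsilon)\le C\,B(\epsilon)\qquad\text{and}\qquad R_n\le\epsilon\,\#\{t\le n:\Delta_t\le\epsilon\}+C\,\epsilon B(\epsilon).
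$$

The theorem makes no assumption on the gaps. Taking $\epsilon=\sqrt{\beta\Gamma/n}$ gives $R_n\le C\sqrt{n\beta\Gamma}$, which is the order of Theorem 3 of Abbasi-Yadkori et al. (2011). Taking $\epsilon=\gamma$ gives

$$
R_n\le Cn\gamma=\widetilde O\big(k^{1/4}\sqrt{dn}\big). \tag{10}
$$

A worst-case bound such as (10) implies only $N(\epsilon)\le Cn\gamma/\epsilon$. Theorem 4 replaces $\gamma/\epsilon$ by $(\gamma/\epsilon)^{4/3}$, so it is stronger at every scale above $\gamma$.

### 5.1 Problem Dependent Bound

Let $\Delta=\min_{t\le n}\Delta_t$, and assume it is finite, since otherwise the regret is zero. Theorem 4 holds for all $\epsilon$ at once, so we may take $\epsilon=\Delta/2$ even though $\Delta$ is random.

**Corollary 5.** *With probability at least $1-4\delta$,*

$$
R_n\le C\min\left\{\Big(\frac{k\beta\Gamma\Lambda\,n}{\Delta}\Big)^{1/3},\ \frac{\beta\Gamma}{\Delta}\right\}=\widetilde O\left(\min\left\{\Big(\frac{kd^2n}{\Delta}\Big)^{1/3},\ \frac{d^2}\Delta\right\}\right).
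$$

## 6 Lower Bound

No exponent in Theorem 4 can be improved, even by an algorithm that knows the gap.

**Theorem 6** (Lower Bound at Every Gap). *There is an absolute constant $c>0$ with the following property. Let $d,n\ge1$, $K\ge2$ and $0<\Delta\le c$. For every algorithm there is an instance of the model of Section 1.2, with standard Gaussian noise and $\Delta_t\ge\Delta$ in every round, such that*

$$
\mathbf E\,\#\{t\le n:r_t\ge\Delta\}\ \ge\ \frac{c}{\log(2d)}\min\left\{n,\ \frac{(kd^2n)^{1/3}}{\Delta^{4/3}},\ \frac{d^2}{\Delta^2}\right\}.
$$

The proof is in Appendix E. The environment offers a safe action and several random actions that are slightly worse. Occasionally it correlates one random action with the current estimation error, which makes that action optimal without changing its distribution.

**Corollary 7** (Minimax Regret). *For $0<\Delta\le c$, the minimax expected regret over instances with all $\Delta_t\ge\Delta$ equals (1), up to a constant times a power of $\log(Kdn)$.*

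*Proof.* For the upper bound, use $R_n\le2n$, (10) and Corollary 5 with $\delta=1/(2n)$.

For the lower bound, let $\gamma_0=k^{1/4}\sqrt{d/n}$ and apply Theorem 6 with the gap $\Delta'=\min\{c,\max\{\Delta,\gamma_0\}\}\ge\Delta$. The regret is at least $c/\log(2d)$ times

$$
\min\{n\Delta',\ (kd^2n/\Delta')^{1/3},\ d^2/\Delta'\}.
$$

If $\Delta\ge\gamma_0$, then $\Delta'=\Delta$ and $n\Delta'\ge n\gamma_0$, so this minimum is at least (1). If $\Delta<\gamma_0$, then $\Delta'\le\gamma_0$ and the minimum is $n\Delta'=\min\{cn,n\gamma_0\}$. □

In particular, the factor $d^2$ in the gap-dependent bound for OFUL is necessary with only two actions per round, once $n\ge d^4/\Delta^2$.

## 7 Conclusions

We strengthened the regret guarantee of OFUL for finite, adaptively chosen decision sets, and showed that the result is optimal at every gap up to logarithmic factors. The optimal regret grows as $n^{1/2}$ until $n\approx\sqrt k\,d/\Delta^2$, as $n^{1/3}$ until $n\approx d^4/(k\Delta^2)$, and at most polylogarithmically afterwards.

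Several limitations remain. Unlike OFUL, our algorithm is randomized and uses $n$ and $K$. It maintains exponentially many tests, so it is not computationally efficient. We have not optimized the logarithmic factors, including $\log K$, and we obtain no improvement when $K$ is exponential in $d$.

## A Proof of Theorem 1

After dividing $\eta_t$, $S_t$ and $S_t'$ by $R$, we may assume $R=1$. For positive definite $A$, let

$$
\Phi(z,A)=\det(A)^{-1/2}\exp\big(\tfrac12\|z\|_{A^{-1}}^2\big)=(2\pi)^{-d/2}\int_{\mathbb R^d}\exp\big(\langle\lambda,z\rangle-\tfrac12\|\lambda\|_A^2\big)\,d\lambda .
$$

For each $\lambda$, sub-Gaussianity gives $\mathbf E[\exp(\eta_t\langle\lambda,X_t\rangle-\frac12\langle\lambda,X_t\rangle^2)\mid F_{t-1}]\le1$. By Tonelli's theorem,

$$
\mathbf E[\Phi(S_t,\overline V_t)\mid F_{t-1}]\le\Phi(S'_{t-1},\overline V_{t-1}).
$$

Hence $M_t=\prod_{s=1}^t\Phi(S_s,\overline V_s)/\Phi(S'_{s-1},\overline V_{s-1})$ is a nonnegative supermartingale with $M_0=1$. By Ville's inequality, $\sup_tM_t\le1/\delta$ with probability at least $1-\delta$. Finally, $2\log M_t$ equals the left side of the claimed inequality minus $\|S_0\|^2_{V^{-1}}+\log(\det\overline V_t/\det V)$. □

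## B Proof of Theorem 2

We build the script round by round, using $\theta_*$. In round $t$, let $\theta$ be the estimate defined by the triples chosen so far. While some $x=x_{t,i}$ has $|\langle x,\theta-\theta_*\rangle|>b\,w_t(x)$, take the first such $i$, append $(t,i,\sigma)$ with $\sigma=-\operatorname{sign}\langle x,\theta-\theta_*\rangle$, and recompute $\theta$. Each such step changes $\|\theta-\theta_*\|^2_{\overline V_{t-1}}$ by

$$
-2b\,\frac{|\langle x,\theta-\theta_*\rangle|}{w_t(x)}+b^2<-b^2 .
$$

The loop therefore terminates, and the required inequality then holds in round $t$. Triples added in later rounds do not affect it.

Let $S_{t-1}$ and $S'_{t-1}$ be the values of $\overline V_{t-1}(\theta-\theta_*)$ before and after the loop of round $t$. Then $S_0=-\theta_*$, the vector $S'_{t-1}$ is $F_{t-1}$-measurable, and $S_t=S'_{t-1}+\eta_tX_t$. Apply Theorem 1 at time $n$ with confidence parameter $\delta/(3n)$. The final length $|\alpha|$ satisfies

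$$
b^2|\alpha|\le d+\Gamma+2\log(3n/\delta)\le\beta. \qquad\square
$$

## C Proof of Lemma 3

**Existence.** We use projected gradient steps as in Zinkevich (2003). Start from any $\phi^1\in C_t$, and let $\phi^{l+1}$ be the Euclidean projection of $\phi^l+G_t(\phi^l)/n$ onto $C_t$. Since $\|G_t\|\le1/4$, every $\theta\in C_t$ satisfies

$$
\langle G_t(\phi^l),\theta-\phi^l\rangle\le\frac n2\big(\|\theta-\phi^l\|^2-\|\theta-\phi^{l+1}\|^2\big)+\frac1{32n}.
$$

The squared diameter of $C_t$ is at most $4\beta$. Summing over $l$ shows that the uniform distribution on the first $\lceil4\beta n^2\rceil$ iterates satisfies (7).

**The total capital stays small.** We always have $|m_t|\le2$. Write $s=s_t^i$. By sub-Gaussianity and the inequality $e^{y-y^2}\le1+y$ for $y\ge-1/2$,

$$
\mathbf E[W_t^i/W_{t-1}^i\mid F_{t-1}]\le e^{sm_t-4.5s^2}\le e^{sm_t-(sm_t)^2}\le1+sm_t .
$$

Let $W_t=\sum_iW_t^i$. Average over $(\phi_t,L_t,X_t)$ and use (7). Given the past and $D_t$, the expectation of $W_t$ is at most $(1+1/n)W_{t-1}$ whenever $\theta_*\in C_t$. Hence

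$$
\mathbf E\big[W_n\mathbf 1\{\theta_*\in C_t\text{ for all }t\le n\}\big]\le e.
$$

By Markov's inequality, the variable inside this expectation is at most $e/\delta$ with probability at least $1-\delta$.

**A successful test gains capital.** Put $y=-sm_t+5.5s^2$. Then $y\le1$ and $y^2\le11.5s^2$. Using $e^y\le1+y+y^2$, we get

$$
\mathbf E_t[W^i_{t-1}/W_t^i]\le\mathbf E_te^{y}\le1-\mathbf E_t[sm_t-17s^2]\le\exp\big(-\mathbf E_t[sm_t-17s^2]\big).
$$

Let $T_i$ be the sum in the statement of the lemma. Iterating the last display gives $\mathbf E[\pi_ie^{T_i}/W_n^i]\le1$. So $\sum_i\pi_i^2e^{T_i}/W_n^i\le1/\delta$ with probability at least $1-\delta$. Together with $W_n^i\le e/\delta$, this gives $e^{T_i}\le e/(\pi_i\delta)^2$ for every $i$. □

## D Proof of Theorem 4

**Preliminary facts.** We have $B(\epsilon)=\min\{n(\gamma/\epsilon)^{4/3},4\beta\Gamma/\epsilon^2\}$, and the ratio of the first term to the second is $(\epsilon/\bar\epsilon)^{2/3}$. We use three consequences of the definitions:

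$$
u(w)>\epsilon\iff w^2>\Gamma/B(\epsilon), \tag{11}
$$

$$
n\sum_{1\le j\le J:\ \epsilon_j>\epsilon}p_j\le4B(\epsilon), \tag{12}
$$

$$
B(\epsilon)<n\ \Longrightarrow\ \beta/\epsilon^2\le3B(\epsilon). \tag{13}
$$

For (11), note that $\Gamma\kappa^{4/3}=n\gamma^{4/3}$. The sum in (12) is at most $2(\gamma/\epsilon)^{4/3}$, and it is empty unless $\epsilon<2\bar\epsilon$. Statement (13) is immediate if the second term of $B$ is the smaller. Otherwise $\epsilon>\gamma$, so $\epsilon^2B(\epsilon)\ge n\gamma^2=\sqrt{k\beta\Gamma\Lambda}\ge\beta/\sqrt6$, because $\beta\le6\Gamma\Lambda$.

**The good event.** Since $\gamma\ge n^{-1/2}$, we have $J+1\le3n$. So, with probability at least $1-3\delta$, the following all hold:

- inequality (4), and hence $\theta_*\in C_t$ for every $t\le n$;
- the conclusion of Theorem 2 for each $b_j$, $1\le j\le J$, with a script that we call $\alpha_j$;
- the conclusion of Lemma 3 for every test.

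We work on this event. With $U$, $g$ and $A_j$ defined by $\phi_t$, we have

$$
r_t=\Big(\langle x_t^*,\theta_*\rangle-\max_{D_t}U\Big)+u(w_t(X_t))+g(X_t)-m_t. \tag{14}
$$

Fix $\epsilon=2^{-l}$ with $l\ge1$ and $B(\epsilon)<n$. If $r_t>4\epsilon$, one of the four terms in (14) exceeds $\epsilon$. We count the rounds of each kind.

**First term.** We begin by bounding the number of rounds in which the test $(j,\alpha_j)$ is active. Suppose it selects $a$. By (8) and Theorem 2,

$$
\langle a,\theta_*-\phi_t\rangle\ge3\epsilon_j/8-b_j\omega_j=\epsilon_j/4.
$$

Since $a$ lies in the range of $Q_j$, the stake $s$ in (9) satisfies

$$
\mathbf E_t[sm_t]=\frac{p_j\epsilon_j}{136k}\langle a,\theta_*-\phi_t\rangle,\qquad\mathbf E_t[s^2]=\frac{p_j\epsilon_j^2}{136^2k^2}\,a^\top Q_j^+a\le\frac{p_j\epsilon_j^2}{136^2k}.
$$

Thus each active round contributes at least $p_j\epsilon_j^2/(1088k)$ to the sum in Lemma 3. Inactive rounds contribute zero.

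Because $\epsilon_j<2\bar\epsilon$, we have $b_j^2=\epsilon_j^{2/3}\kappa^{4/3}/64\le\beta$. By (5), the right side in Lemma 3 is then at most $C\Lambda\beta/b_j^2$. Also $\omega_j^2=\Gamma/(np_j)$. The number of active rounds is therefore at most

$$
\frac{Ck\Lambda\beta}{b_j^2\,p_j\epsilon_j^2}=\frac{64C\,k\beta\Gamma\Lambda}{n\,p_j^2\,\epsilon_j^4}=\frac{64C\,n}{p_j^2}\Big(\frac\gamma{\epsilon_j}\Big)^4=64C\,np_j. \tag{15}
$$

Now suppose that the first term of (14) exceeds $\epsilon$. Write $z=\langle x_t^*,\theta_*-\phi_t\rangle$ and $w=w_t(x_t^*)$. Then

$$
z>u(w)+g(x_t^*)+\epsilon. \tag{16}
$$

Both $\theta_*$ and $\phi_t$ belong to $C_t$, so $z\le\min\{2,2\sqrt\beta\,w\}$. It follows that $u(w)=\kappa w^{3/2}<z\le2\sqrt\beta\,w$. This gives $w<4\beta/\kappa^2$ and hence $z<\bar\epsilon$.

In particular $\epsilon<\bar\epsilon$, so $B(\epsilon)<n$ forces $\epsilon>\gamma$. Therefore $z\in(\epsilon_j/2,\epsilon_j]$ for some $1\le j\le J$ with $\epsilon_j>\epsilon$. By (16), $x_t^*\in A_j$ and $w\le\omega_j$. Moreover,

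$$
\langle x_t^*,\theta_t^{\alpha_j,b_j}-\phi_t\rangle\ge z-b_j\omega_j\ge3\epsilon_j/8.
$$

So the test $(j,\alpha_j)$ is active in this round. By (15) and (12), there are at most $CB(\epsilon)$ such rounds.

**Second term.** By (11) and (2), it exceeds $\epsilon$ in at most $2B(\epsilon)$ rounds.

**Third and fourth terms.** Let $E_t$ be the event that $g(X_t)>\epsilon$ or $|m_t|>\epsilon$. The first possibility requires $L_t\ge1$ and $\epsilon_{L_t}>\epsilon$. By (12), its conditional probabilities sum to at most $4B(\epsilon)$.

For the second possibility, take a net point within $n^{-1/2}$ of $\theta_*$. Its stake is $s=m_t'/34$ for some $m_t'$ with $|m_t'-m_t|\le n^{-1/2}$, and

$$
sm_t-17s^2=\frac{m_t^2-(m_t-m_t')^2}{68}.
$$

Lemma 3 gives $\sum_t\mathbf E_tm_t^2\le C\beta$. By Markov's inequality and (13), we conclude that $\sum_t\mathbf E_t\mathbf 1_{E_t}\le CB(\epsilon)$.

The process $\exp\sum_{s\le t}(\mathbf 1_{E_s}-2\mathbf E_s\mathbf 1_{E_s})$ is a supermartingale. Outside an event of probability $\delta2^{-l}$,

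$$
\sum_t\mathbf 1_{E_t}\le2\sum_t\mathbf E_t\mathbf 1_{E_t}+\log\frac1{\delta\epsilon}\le CB(\epsilon),
$$

where we used $\log(1/(\delta\epsilon))\le\beta/\epsilon^2$ and (13). These exceptional events have total probability at most $\delta$.

**Conclusion.** With probability at least $1-4\delta$, we have $N(4\epsilon)\le CB(\epsilon)$ for every $\epsilon=2^{-l}$, $l\ge1$, the case $B(\epsilon)\ge n$ being trivial. The functions $N$ and $B$ are nonincreasing, $N(2)=0$, and $B(\epsilon/8)\le64B(\epsilon)$. Hence $N(\epsilon)\le CB(\epsilon)$ for all $\epsilon>0$.

A round with $0<r_t\le\epsilon$ has $\Delta_t\le\epsilon$. The rounds with $r_t>\epsilon$ contribute

$$
\epsilon N(\epsilon)+\int_\epsilon^\infty N(y)\,dy\le C\epsilon B(\epsilon)
$$

to the regret, because $B(y)\le(\epsilon/y)^{4/3}B(\epsilon)$ for $y\ge\epsilon$. □

## E Proof of Theorem 6

Let $M_0$ denote the minimum in the theorem.

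**Small dimension.** Suppose $d\le d_0$, where $d_0$ is an absolute constant. Take $D_t=\{\pm e_1\}$ and $\theta_*=\pm\Delta e_1/2$. For $t\le\Delta^{-2}$, Pinsker's inequality shows that the two laws of $X_t$ are within total variation $1/2$. For one of the two signs, the expected number of suboptimal rounds is therefore at least $\frac14\min\{n,\lfloor\Delta^{-2}\rfloor\}\ge M_0/(8d_0^2)$. From now on $d$ is larger than a suitable absolute constant.

**Parameters.** We may assume $n\le d^4/\Delta^2$, since truncating a longer horizon to $\lfloor d^4/\Delta^2\rfloor$ leaves $M_0$ unchanged. Then $n\le d^2M_0$. Let $p=d-1$, $k'=k-1$, $\lambda=\log d$ and $a=15000$, and assume $\Delta\le1/(a+1)$. For a small absolute constant $c_0$, chosen before $d_0$, set

$$
M=\frac{c_0M_0}{\lambda},\quad q=\frac Mn,\quad\sigma^2=\min\Big\{\frac pM,\frac{\Delta^2}{100\lambda}\Big\},\quad\rho=\frac{a\Delta}{\sigma\sqrt p},\quad\ell=\lceil M\rho^2\rceil,\quad T=\Big\lfloor\frac n\ell\Big\rfloor .
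$$

Then $\rho^2=a^2\max\{M\Delta^2/p^2,\,100\lambda/p\}$. For large $d$ it follows that

$$
q\le\tfrac12,\qquad\rho^2\le\tfrac12,\qquad \ell\le n,\qquad T\ell\ge n/2,\qquad qT\le\rho^{-2},\qquad T\le d^4 .
$$

We also have $M_0^3\le kd^2n/\Delta^4$ and $M_0^2\le n^{1/2}M_0^{3/2}\le\sqrt k\,dn/\Delta^2$. Using $\ell\le1+M\rho^2$, we get

$$
\frac{\Delta^2\lambda\,q\ell}{k}\le\lambda q+a^2\Big(\frac{\Delta^4\lambda M^3}{nkp^2}+\frac{100\Delta^2\lambda^2M^2}{nkp}\Big)\le Cc_0. \tag{17}
$$

**An auxiliary experiment.** Draw $\vartheta\sim\mathcal N(0,\sigma^2I_p)$ and put $\theta_*=(1,2\vartheta)$. For $v\in\mathbb R^p$, the action $x(v)=(-2\Delta,\ v/(2\sqrt p))$ has mean reward

$$
-2\Delta+\langle v,\vartheta\rangle/\sqrt p .
$$

There are $T$ blocks of $\ell$ rounds. Each block has an independent *label*, hidden from the learner. The label is $0$ with probability $1-q$, and each of $1,\dots,k'$ with probability $q/k'$.

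At the start of a block, let $\mathcal G$ be generated by the learner's random seed and by all earlier decision sets, actions, rewards and labels. Inductively, the law of $\vartheta$ given $\mathcal G$ is a Gaussian $\mathcal N(\mu,\Sigma)$. Let

$$
Z=\Sigma^{-1/2}(\vartheta-\mu),\qquad v=\rho Z+\sqrt{1-\rho^2}\,\xi,
$$

where $\xi$ is a fresh standard Gaussian vector. Draw fresh standard Gaussian vectors $v_1,\dots,v_{k'}$. If the label is $i\ge1$, replace $v_i$ by $v$. Throughout the block, offer $\{0,x(v_1),\dots,x(v_{k'})\}$. On inputs outside the model, extend the algorithm arbitrarily.

The *designated* action is $0$ under label $0$, and $x(v_i)$ under label $i\ge1$. A *mistake* is a round in which any other action is played.

All observations that depend on $\vartheta$ are linear with Gaussian noise, which justifies the induction. A nonzero label multiplies $\Sigma^{-1}$ by $(1-\rho^2)^{-1}$, and a play of $x(v_i)$ adds $v_iv_i^\top/p$ to it. In particular, $\Sigma\preceq\sigma^2I$. The environment can compute $\mu$ and $\Sigma$ without the learner's seed.

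**Lemma 8.** *Given $\mathcal G$, the expected number of mistakes in a block is at least $q\ell/16$.*

*Proof.* Condition on $\mathcal G$. The vectors $v$ and $\zeta=\sqrt{1-\rho^2}Z-\rho\xi$ are independent standard Gaussians, and $Z=\rho v+\sqrt{1-\rho^2}\zeta$. So the block with label $i\in\{0,\dots,k'\}$ can be generated as follows. Draw independent standard Gaussian vectors $v_0,\dots,v_{k'},\zeta$, offer $\{0,x(v_1),\dots,x(v_{k'})\}$, and use the parameter

$$
\vartheta_i=\mu+\Sigma^{1/2}\big(\rho v_i+\sqrt{1-\rho^2}\,\zeta\big).
$$

Let $P_i$ be the joint law of these vectors and the block's history. Let $H$ be the number of plays of nonzero actions in the block, and let $h$ be its expectation under $P_0$. If $h\ge q\ell/8$, then label $0$ contributes $(1-q)h\ge q\ell/16$ expected mistakes. So assume $h<q\ell/8$.

For large $d$, with probability at least $7/8$,

$$
\|v_j\|^2\le2p\quad\text{and}\quad|\langle v_j,\Sigma^{1/2}v_i\rangle|\le10\sigma\sqrt{p\lambda}\qquad\text{for all }i\ne j\text{ in }\{0,\dots,k'\}. \tag{18}
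$$

The mean rewards of $x(v_j)$ under $\vartheta_i$ and $\vartheta_0$ differ by $\rho\langle v_j,\Sigma^{1/2}(v_i-v_0)\rangle/\sqrt p$. Under (18), the square of this difference is at most $C\Delta^2$ if $j=i$, and at most $C\Delta^2\lambda/p$ otherwise. Since $k/2\le k'\le p$, its average over $1\le i\le k'$ is at most $C\Delta^2\lambda/k$, for every $j$.

Condition on $v_0,\dots,v_{k'},\zeta$ and apply the chain rule for relative entropy, with expectations under $P_0$. The inequalities of Pinsker and Jensen then give

$$
\frac1{k'}\sum_{i=1}^{k'}\operatorname{TV}(P_0,P_i)\le\frac18+\sqrt{\frac{C\Delta^2\lambda h}{k}}\le\frac38 .
$$

The last step uses (17), with $c_0$ small enough. By Markov's inequality, $P_0(H>\ell/2)\le q/4\le1/8$. Hence the average of $P_i(H\le\ell/2)$ over $i\ge1$ is at least $1/2$. Under a nonzero label, $H\le\ell/2$ implies at least $\ell/2$ mistakes. The nonzero labels therefore contribute at least $q\ell/4$ expected mistakes. □

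**Live blocks.** Call a block *live* if it is preceded by at most $8M$ mistakes and at most $8qT$ nonzero labels. This property is determined by $\mathcal G$, and the live blocks form an initial segment. Let $N_{\rm live}$ be the number of mistakes in live blocks.

If the last block is live with probability at least $1/2$, Lemma 8 gives $\mathbf EN_{\rm live}\ge Tq\ell/32\ge M/64$. Otherwise, note that more than $8qT$ nonzero labels occur with probability at most $1/8$. So $N_{\rm live}>8M$ with probability at least $3/8$. In both cases,

$$
\mathbf EN_{\rm live}\ge M/64. \tag{19}
$$

**Live blocks satisfy the model with high probability.** Let $\mathcal E$ be the event that $\|\vartheta\|^2\le2p\sigma^2$ and that, in every block:

1. $\|\mu\|^2\le2p\sigma^2$, and every offered $v_i$ has $\|v_i\|^2\le2p$;
2. $|\langle\xi,\vartheta\rangle|$, $|\langle Z,\mu\rangle|$, and $|\langle v_i,\vartheta\rangle|$ for every unreplaced $v_i$, are at most $\Delta\sqrt p$;
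3. $\rho\,|Z^\top\Sigma^{1/2}Z-\operatorname{trace}\Sigma^{1/2}|\le\Delta\sqrt p$.

Each norm bound fails with probability at most $(2/e)^{p/2}$, by Markov's inequality and $\mathbf Ee^{\chi_p^2/4}=2^{p/2}$. For $\mu=\mathbf E[\vartheta\mid\mathcal G]$, apply Jensen's inequality first.

Each inner product in item 2 pairs $\vartheta$ or $\mu$ with an independent standard Gaussian vector. Given the corresponding norm bound, it exceeds its limit with probability at most $2d^{-25}$.

For item 3 we use the inequality of Laurent and Massart (2000). For positive semidefinite $A$ and standard Gaussian $Z$,

$$
\Pr\big[|Z^\top AZ-\operatorname{trace}A|>2\|A\|_F\sqrt y+2\|A\|_{\rm op}\,y\big]\le2e^{-y}.
$$

Take $A=\Sigma^{1/2}$ and $y=25\lambda$. This suffices once $a(10\sqrt{\lambda/p}+50\lambda/p)\le1$. Since $T\le d^4$, a union bound gives $\Pr[\mathcal E^c]\le d^{-10}$ for large $d$.

Consider a live block on $\mathcal E$. It is preceded by at most $8M+8qT\ell\le16M$ plays of nonzero actions and at most $8\rho^{-2}$ nonzero labels. As $(1-\rho^2)^{-1/\rho^2}\le4$ and $M\le p/\sigma^2$,

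$$
\operatorname{trace}\Sigma^{-1}\le4^8\,(p/\sigma^2+32M)\le33\cdot4^8\,p/\sigma^2 .
$$

Jensen's inequality gives $\operatorname{trace}\Sigma^{1/2}\ge p\,(\operatorname{trace}\Sigma^{-1}/p)^{-1/2}\ge p\sigma/1500$. Hence $\rho\operatorname{trace}(\Sigma^{1/2})/\sqrt p$ lies in $[10\Delta,a\Delta]$. Now

$$
\langle v,\vartheta\rangle=\rho Z^\top\Sigma^{1/2}Z+\rho\langle Z,\mu\rangle+\sqrt{1-\rho^2}\,\langle\xi,\vartheta\rangle,
$$

so the mean reward of $x(v)$ lies in $[5\Delta,(a+1)\Delta]\subset[\Delta,1]$. Every other nonzero action has mean reward in $[-3\Delta,-\Delta]$. All offered actions have norm at most one, and $\|\theta_*\|^2\le1+8p\sigma^2\le d$. Thus the block satisfies the model, and its designated action beats every other action by at least $\Delta$.

**The instance.** For each $\vartheta$ with $\|\vartheta\|^2\le2p\sigma^2$, let the environment follow the auxiliary experiment as long as the current block is live, satisfies the bounds of Section 1.2, and has a designated action that is best by a margin of at least $\Delta$. From the first failure onwards, and in any leftover rounds, it offers $\{0,-\Delta e_1\}$. This is a valid instance with $\Delta_t\ge\Delta$ in every round.

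On $\mathcal E$, the instance agrees with the auxiliary experiment in all live blocks, and every mistake there has $r_t\ge\Delta$. By (19) and $n\le d^2M_0$, for large $d$,

$$
\mathbf E[N_{\rm live}\mathbf 1_{\mathcal E}]\ge\frac M{64}-nd^{-10}\ge\frac M{128}.
$$

Averaging over $\vartheta$, one of these instances has at least $M/128=c_0M_0/(128\log d)$ expected rounds with $r_t\ge\Delta$. □
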